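# Thompson Sampling Without a Warm Start: Incentivized Exploration by Showing the Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *incentivized exploration*, a platform learns about the arms of a bandit through myopic agents who choose for themselves. Thompson Sampling is known to be incentive-compatible in this model after a warm start, which must be bought or collected by a separate algorithm tailored to the prior. We ask what happens when the warm start is skipped and agents are free to disobey.

The answer depends on how much of the posterior sample they see. If they see only the winning arm, or any fixed finite summary, some arm may never be played. If they see the sampled score of every arm, they collect the warm start themselves. This rule has no phases or tuning, and it works for all priors within a density ratio $\Lambda$ of the platform's Beta prior, even when they are correlated, differ across agents, and are unknown to the platform. For a fixed number of arms, its Bayesian regret is at most $\sqrt T+\mathrm{poly}(\Lambda)$, and the warm start is complete after $\mathrm{poly}(\Lambda)$ rounds. No policy improves on the latter by more than a polynomial. The rule also has frequentist regret $O(\sqrt T)$ when the best mean is bounded away from $0$ and $1$.

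## 1 Introduction

A recommendation platform learns about a product only when somebody tries it, and each user would prefer that somebody else did. *Incentivized exploration* [7, 8] models this conflict as a bandit problem. In each round a new agent receives a message from the platform and pulls the arm she believes to be best. A recommendation is *Bayesian incentive-compatible* (BIC) if she is willing to follow it.

Sellke and Slivkins [13] proved that, under independent priors, Thompson Sampling is BIC once each arm has enough samples. They collect these samples with a separate algorithm whose phases and probabilities are computed from the prior. Later work on combinatorial and linear bandits keeps this two-stage design [4, 11, 12]. Closest to us, Kalvit, Slivkins and Gur [6] let the platform show a general function of the posterior sample. They also assume that warm-up data are supplied.

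**Our scope.** We remove the first stage. The platform samples from its posterior starting in round one, shows the agent some part of the sample, and records whatever she chooses. *How much of its sample must Thompson Sampling reveal in order to start by itself?*

An example shows that revealing more is not always better. Take two arms with independent priors $\mathrm{Beta}(3,1)$ and $\mathrm{Beta}(1,1)$, and call the coordinates of the posterior sample *scores*.

- If agents see only which score is higher, arm 2 is never played.
- If they see both scores, and also whether arm 2 has been tried, it is never played with probability at least $1/4$.
- If they see both scores and nothing else, the best arm is learned.

**Our results: showing the scores suffices.** Let the platform sample from Beta posteriors, for instance those of the uniform prior. Each agent may hold her own prior, provided its density relative to the platform's prior varies by a factor of at most $\Lambda$. The platform knows neither these priors nor $\Lambda$.

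We prove that Bayesian regret is at most $\sqrt T+T_0$, where $T_0$ is polynomial in $\Lambda$ (Theorem 3.1). So the price of incentives is additive, as in [13], although there is no separate exploration stage. From round $T_0$ on, the ordinary Thompson Sampling recommendation is BIC, and the platform may stop showing scores if it wishes. If it never stops, it also attains the minimax rate $O(\sqrt T)$ on every instance whose best mean is bounded away from $0$ and $1$ (Theorem 5.1).

**Our results: limitations.** Every policy needs $\Omega(\sqrt\Lambda)$ rounds to try all arms in the worst case, even if it knows the prior. Thus $T_0$ is optimal up to a polynomial. Every fixed finite summary of the sample, such as a ranking or star ratings, fails for some prior in our class. For two arms we find the threshold at which the bare recommendation starts by itself. Finally, showing the scores can fail when the support of the prior has a gap.

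**Our techniques.** The true means and a posterior sample are exchangeable, a fact central to [10, 13]. Hence an agent who sees the scores $x$ acts as if she asked which scores would be shown *if $x$ were the truth*. This converts incentives into frequentist statements about the process itself.

Each arm is first chosen on a small set of score vectors, where all other arms look very bad. An instance just outside this set sometimes produces scores inside it, so the arm gets explored in that instance too. By exchangeability, the set then grows. Each step moves its boundary by only about $t^{-1/2}$, but these steps have a divergent sum, and the boundary crosses the whole cube. A moving threshold also appears in the optimal policy of [7], where the planner computes it. Here it results from the agents' best responses. A Hardy-type inequality finishes the proof by showing that the best arm is sampled about as well as the chosen arm. As in [1], we control waiting times by inverse moments of posterior tails.

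**Further discussion.** Earlier ways of dispensing with the prior require other concessions. The detail-free algorithm of [8] needs a common independent prior and bounds on its parameters. Immorlica et al. [5] restrict agents to frequentist behavior. Ramalingam, Bastani and Roth [9] allow unknown heterogeneous priors, and obtain an approximate equilibrium for agents who are unsure of their arrival times. Chakarov, Cohen and Srebro [2] study sets of priors with deterministic rewards. Our agents know their arrival times and best-respond exactly. To our knowledge, this is the first regret guarantee for posterior sampling with such agents, unequal prior means and no warm start.

We retain the usual assumptions that the platform commits to its rule and that agents know their predecessors' strategies. In one respect our guarantee is weaker than that of [13]: our $T_0$ is at least exponential in the number of arms, whereas theirs is polynomial for Beta priors.

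**Open questions.** Is the starting time of our rule polynomial in the number of arms? What is its exact Bayesian regret for a fixed prior? We do not expect the exponent in Theorem 3.1(a) to be tight.

**Map of the paper.** Section 3 proves the main theorem, Section 4 the negative results, and Section 5 the frequentist bound. Estimates for a single arm are in Appendix A.

## 2 Preliminaries

**Problem formulation.** There are $K\ge2$ Bernoulli arms with means $\mu\in[0,1]^K$. The platform uses the prior $\Pi=\prod_i\mathrm{Beta}(\alpha_i,\beta_i)$, with integers $\alpha_i,\beta_i\in[1,M]$. The uniform prior has $M=1$. Let $\mathcal F_t$ be the history before round $t$, and $\nu_t$ the corresponding product of Beta posteriors. In round $t$ the platform draws $\theta_t\sim\nu_t$ and shows it to agent $t$.

A prior is *$\Lambda$-bounded* if its density relative to $\Pi$ is proportional to a function $w:[0,1]^K\to[1,\Lambda]$. Agent $t$ has such a prior, with function $w_t$. She knows $t$, the rule and the earlier strategies, and observes only $\theta_t$. She picks an arm $A_t=a_t(\theta_t)$ of largest posterior mean, breaking ties by any measurable rule. The platform observes $A_t$ and its reward.

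**Conventions.** We write $\Pr_x,\mathbb E_x$ for the process with $\mu=x$, and $\Pr,\mathbb E$ for $\mu\sim\Pi$. The best arm is $A^*$, and the arm with the highest score is $J_t$. The recommendation $J_t$ is BIC for a prior $\mathcal P$ if $\mathbb E_{\mathcal P}[(\mu_i-\mu_k)\mathbf 1\{J_t=i\}]\ge0$ for all $i,k$. Let $n_{t,i}$ count the pulls of arm $i$ before round $t$, and put
$$s_{t,i}(x)=\mathbb E_x\left[\frac1{n_{t,i}+1}\right].$$
This is non-increasing in $t$.

We draw the rewards of each arm in advance, on independent *tapes*. Let $\nu_{i,n}$ be the posterior of arm $i$ after the first $n$ entries of its tape. Given the tapes and the history, the scores $\theta_{t,i}$ are independent with laws $\nu_{i,n_{t,i}}$.

For $p,q\in[0,1]$ put $\varphi(p)=\arcsin\sqrt p$ and
$$H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2=2-2\cos(\varphi(p)-\varphi(q)).$$
Then $H^2$ is convex in $p$, and $|p-q|\le H\le|\varphi(p)-\varphi(q)|\le2H$. Constants $C$ may change from line to line.

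**Tools.** The first tool describes the agents' beliefs.

**Lemma 2.1 (Exchange).** *Under $\Pr$, the vectors $\mu$ and $\theta_t$ are i.i.d. given $\mathcal F_t$. When agent $t$ sees $x$, her posterior mean for arm $i$ is*
$$m_{t,i}(x)=\frac{\mathbb E_x[w_t(\theta_t)\,\theta_{t,i}]}{\mathbb E_x[w_t(\theta_t)]}.$$

*Proof.* Actions depend on $\mu$ only through observed rewards, so $\nu_t$ is the conditional law of $\mu$. Hence $\mathbb E[w_t(\mu)\mu_i\,g(\theta_t)]=\mathbb E[w_t(\theta_t)\theta_{t,i}\,g(\mu)]$ for bounded $g$, and likewise without the factors $\mu_i,\theta_{t,i}$. Bayes' rule gives the formula. ∎

We take $a_t(x)$ to maximize this expression at every $x$. This loses nothing, since scores have a density under every $\Pr_x$. As $1\le w_t\le\Lambda$,
$$a_t(x)=i\quad\Longrightarrow\quad \mathbb E_x(\theta_{t,j}-\theta_{t,i})_+\le\Lambda\,\mathbb E_x(\theta_{t,i}-\theta_{t,j})_+\quad\text{for all }j.\tag{2.1}$$

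We also use the *monotonicity lemma* of [13, Section 3]. For independent priors, Bernoulli rewards and any algorithm, $\mathbb E[\mu_i\mid\mathcal F_t]\Pr[A^*=j\mid\mathcal F_t]$ is a submartingale if $i=j$ and a supermartingale otherwise. So $\mathbb E[\mu_{J_t}]$ and $\mathbb E[(\mu_j-\mu_i)\mathbf 1\{J_t=j\}]$ are non-decreasing in $t$, however the arms are chosen.

The next two lemmas are proved in Appendix A.

**Lemma 2.2 (Posterior tails).** *Let tape $i$ have mean $z$, let $u\in(0,1)$, and put $q_n=\nu_{i,n}[0,u]$. The following hold with an absolute constant $C$.*

*(a) Always $q_n\ge u^{\alpha_i+n}$.*

*(b) If $z\le u+h$, where $0\le h\le\min(u,1-u)$, and $1\le N'\le N$, then*
$$\mathbb E\max_{N'\le n\le N}q_n^{-3/4}\le C\,u^{-3\alpha_i/4}\Big(1+\log\frac N{N'}\Big)\exp\Big(\frac{CNh^2}{u(1-u)}\Big).$$

*(c) If $z\le u-N^{-1/2}$, then $\mathbb E\sup_{n\ge N}q_n^{-3/4}\le C\,u^{-3\alpha_i/4}$.*

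*The mirror statements hold for $\nu_{i,n}[u,1]$, with $1-z,\,1-u,\,\beta_i$ in place of $z,\,u,\,\alpha_i$.*

**Lemma 2.3 (Scores).** *Let $t\le T$ and $L=\log T\ge2$. The following hold for all $x$ and $i$, with $C=C(M)$.*

*(a) $\mathbb E_x[1-\theta_{t,i}]\ge(1-x_i)/(8M)$.*

*(b) There is a function $Y_i\ge0$ of tape $i$ with $\mathbb E_xY_i\le(1-x_i)L$ such that $\int(1-\theta)\,d\nu_{i,n}\le Y_i+M/(n+1)$ for all $n<T$. The mirror statement holds with $\theta,x_i$ in place of $1-\theta,1-x_i$.*

*(c) $\mathbb E_xH^2(\theta_{t,i},x_i)\le CL\,s_{t,i}(x)$.*

*(d) With the other coordinates fixed, $\sqrt{s_{t,i}(x)}$ is $\sqrt L$-Lipschitz in $\varphi(x_i)$.*

*(e) Let $d_{i,n}=(\int(\theta-x_i)^4d\nu_{i,n})^{1/4}$. Then $\mathbb E_x\sup_{n\ge N}d_{i,n}^4\le C/N^2$ for $N\ge1$.*

## 3 Incentivized Exploration via Scores

**Theorem 3.1.** *There is a constant $C=C(K,M)$ such that the following holds with $T_0=\lceil(2\Lambda)^C\rceil$. Let the agents have any $\Lambda$-bounded priors, and let $\mathcal P$ be any $\Lambda$-bounded prior.*

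*(a) If the scores are always shown, then for all $t\ge T_0$,*
$$\mathbb E_{\mathcal P}[\mu_{A^*}-\mu_{A_t}]\le t^{-1/2-1/(60M)},$$
*and Bayesian regret at every horizon $T$ is at most $\sqrt T+T_0$.*

*(b) If the scores are shown before round $T_0$, then $J_t$ is BIC for $\mathcal P$ in every round $t\ge T_0$, however the arms are chosen from round $T_0$ on.*

**Remark 3.2.** A platform that knows the agents' common prior can recommend $a_t(\theta_t)$ instead of showing $\theta_t$. This algorithm is BIC from the first round and has the same regret.

**Corollary 3.3.** *Let $\Pi$ be uniform. Let each agent's prior be a product of Gaussians with means in $[0,1]$ and variance $\sigma^2\le1$, truncated to $[0,1]$. Then $T_0=\exp(O_K(\sigma^{-2}))$.*

Indeed, such priors have $\Lambda\le e^{K/(2\sigma^2)}$. For comparison, when the means differ by a constant, every BIC algorithm needs $\exp(\Omega(\sigma^{-2}))$ rounds to sample all arms almost surely [13].

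### 3.1 Proofs

Fix a round $T\ge(2\Lambda)^{C_1}$, where $C_1=C_1(K,M)$ is large, and let $L=\log T$. Write $X\lesssim Y$ for $X\le(\Lambda L)^CY$ with $C=C(K,M)$. By the choice of $C_1$, each such factor $(\Lambda L)^C$ is below any prescribed positive power of $T$. Put
$$\varepsilon=\frac{c_1}{\Lambda L},$$
where $c_1=c_1(M)>0$ is sufficiently small. The first two lemmas concern a fixed arm $j$.

**Lemma 3.4 (Starting).** *Let $D=\{x:\ x_j\ge1-\varepsilon,\ x_i\le\varepsilon\text{ for all }i\ne j\}$. Then $a_t=j$ on $D$ for all $t\in[T/4,T]$.*

*Proof. Step 1: another arm is chosen only if both arms may be undersampled.* Let $x\in D$ and $t\le T$, and suppose $a_t(x)=i\ne j$.

By Lemma 2.3(b), $Y_j\le1/12$ with probability at least $1/2$. On this event $\nu_{j,n}[2/3,1]\ge3^{-13M}$ for all $n<T$: use Markov's inequality for $n\ge12M$, and Lemma 2.2(a) for smaller $n$. The same holds for $\nu_{i,n}[0,1/3]$ on an independent event. Therefore
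$$\mathbb E_x(\theta_{t,j}-\theta_{t,i})_+\ge c_0:=3^{-26M}/12.$$
Set $N=\lceil8M\Lambda/c_0\rceil$ and $p=c_0/(2\Lambda)$. We have
$$(\theta_{t,i}-\theta_{t,j})_+\le\mathbf 1\{n_{t,i},n_{t,j}<N\}+\theta_{t,i}\mathbf 1\{n_{t,i}\ge N\}+(1-\theta_{t,j})\mathbf 1\{n_{t,j}\ge N\}.$$
By Lemma 2.3(b), the last two terms have total expectation at most $2\varepsilon L+2M/N\le p$. So (2.1) gives
$$\Pr_x[n_{t,i}<N,\ n_{t,j}<N]\ge p.\tag{3.1}$$

*Step 2: on average over $D$, undersampling dies out.* For all $t\le T$,
$$\nu_t(D)\ge Q:=\min_{n\le T}\nu_{j,n}[1-\varepsilon,1]\ \prod_{i\ne j}\min_{n\le T}\nu_{i,n}[0,\varepsilon].$$
The factors are independent, so Lemma 2.2(a,b) with $h=0$ gives $\mathbb E_xQ^{-3/4}\lesssim1$ on $D$. Choose $\eta$ with $1/\eta\lesssim1$ such that $\Pr_x[Q<\eta]\le p/4$ for all $x\in D$. Define
$$X_t=\{n_{t,j}<N,\text{ and }\nu_r(D)\ge\eta\text{ for all }r\le t\},\qquad f_t=\Pr[X_t,\ \mu\in D].$$
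The events $X_t\in\mathcal F_t$ are decreasing. For each $x\in D$,
$$\Pr_x[X_t,\ n_{t,a_t(x)}<N]\ge\tfrac p2\Pr_x[X_t].$$
This is trivial if $a_t(x)=j$. Otherwise the left side is at least $3p/4$ by (3.1). Integrating over $D$ and exchanging $\mu$ with $\theta_t$, we get
$$\Pr[X_t,\ \theta_t\in D,\ n_{t,A_t}<N]\ge\tfrac p2f_t.$$
At most $KN$ rounds have $n_{t,A_t}<N$. Also $f_r=\mathbb E[\mathbf 1_{X_r}\nu_r(D)]\ge\eta\Pr[X_r]$. Thus, for every $r\le T$,
$$\sum_{t=r}^Tf_t\le\frac{2KN}p\Pr[X_r]\le Rf_r,\qquad R=\Big\lceil\frac{2KN}{p\eta}\Big\rceil\lesssim1.$$
Being non-increasing, $f_t$ halves every $2R$ rounds. So $f_{t_1}\le2^{-\sqrt T}$ for $t_1=\lceil T/4\rceil$.

*Step 3: from the average to every point.* Coupling the tapes shows that $x\mapsto\Pr_x[X_{t_1}]$ is $KT$-Lipschitz in the sup norm. Suppose it is at least $p/2$ somewhere in $D$. Then it is at least $p/4$ on a cube of side $p/(4KT)$ inside $D$. This cube has $\Pi$-measure at least $T^{-C}$, contradicting Step 2.

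Hence $\Pr_x[n_{t,j}<N]\le p/2+p/4$ for all $x\in D$ and $t\ge t_1$. This rules out (3.1). ∎

Next we enlarge the set on which arm $j$ is chosen. Put
$$B_j(y)=\{x:\ x_j\ge1-\varepsilon y,\ x_i\le1-y\text{ for all }i\neq j\},\qquad y_j=T^{-1/(2\beta_j+7/4)}.$$

**Lemma 3.5 (Spreading).** *There are numbers $1-\varepsilon=y^{(0)}>\dots>y^{(k)}$, each at least half the previous one and with $y^{(k)}\le y_j$, such that the following holds for all $t\in[T/2,T]$. We have $a_t=j$ on every $B_j(y^{(l)})$, and $s_{t,j}\le\varepsilon y_j$ on $B_j(y^{(k)})$.*

*Proof.* We first claim that for $t\le T$,
$$x\in B_j(y)\ \text{ and }\ s_{t,j}(x)\le\varepsilon y\quad\Longrightarrow\quad a_t(x)=j.\tag{3.2}$$
Indeed, for $i\neq j$, Lemma 2.3(a,b) gives
$$\mathbb E_x(\theta_{t,i}-\theta_{t,j})_+\le\mathbb E_x[1-\theta_{t,j}]\le\frac{2Mc_1y}\Lambda,\qquad \mathbb E_x(\theta_{t,j}-\theta_{t,i})_+\ge\frac y{8M}-2Mc_1y.$$
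For small $c_1$, (2.1) excludes arm $i$.

Now suppose $a_t=j$ on $B_j(y)$ for all $t\in[t_0,T]$, where $y_j<y\le1-\varepsilon$. Lemma 3.4 provides this for $y=1-\varepsilon$ and $t_0=\lceil T/4\rceil$. Let
$$h=\sqrt{y(1-y)/T},\qquad y'=y-h.$$
Since $Ty(1-y)\ge4$, we have $h\le y(1-y)/2$, and in particular $y'\ge y/2$.

Let the true means be $x\in B_j(y')$. Given the tapes and the history, each round in $[t_0,T]$ pulls arm $j$ with probability at least
$$Q=\min_{n\le T}\nu_{j,n}[1-\varepsilon y,1]\ \prod_{i\ne j}\min_{n\le T}\nu_{i,n}[0,1-y].$$
Here $x_j\ge1-\varepsilon y$ and $x_i\le1-y+h$. So Lemma 2.2(a,b) gives $\mathbb E_xQ^{-3/4}\lesssim y^{-3\beta_j/4}$.

Given the tapes, the number of pulls of $j$ in $\tau$ rounds dominates $\mathrm{Bin}(\tau,Q)$. Hence
$$s_{t_0+\tau,j}(x)\le\mathbb E_x\min\Big(1,\frac1{\tau Q}\Big)\le\mathbb E_x(\tau Q)^{-3/4}\lesssim(\tau y^{\beta_j})^{-3/4}.$$
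This is at most $\varepsilon y'$ for some $\tau\lesssim y^{-\beta_j-4/3}$. By (3.2), $a_t=j$ on $B_j(y')$ for all $t\in[t_0+\tau,T]$.

Repeat this step until $y\le y_j$. A dyadic range $y\in[Y,2Y]$ takes $\lesssim\sqrt{YT}$ steps. So the total number of rounds used is
$$\lesssim\sqrt T\,y_j^{-\beta_j-5/6}=T^{\,1-1/(48\beta_j+42)}.$$
This is less than $T/8$, so all steps end before round $T/2$. ∎

The exceptional set that remains is
$$\mathcal C=\bigcup_j\Big\{x:\ x_j\ge\max_{i\ne j}x_i>1-y_j\Big\}.$$
Its measure satisfies
$$\Pi(\mathcal C)\le C\sum_jy_j^{\beta_j+1}\le C\,T^{-1/2-1/(30M)}.\tag{3.3}$$
Lemma 3.5 treats instances whose best mean is close to $1$. We now pass to all instances outside $\mathcal C$.

**Lemma 3.6.** $\ \mathbb E[s_{T,A^*}(\mu);\ \mu\notin\mathcal C]\lesssim1/T$.

*Proof.* We show that for each $t\in[T/2,T]$,
$$\mathbb E[s_{t,A^*}(\mu);\ \mu\notin\mathcal C]\ \lesssim\ \mathbb E[s_{t,a_t(\mu)}(\mu)].\tag{3.4}$$
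By exchange, the right side equals $\mathbb E[1/(n_{t,A_t}+1)]$, whose sum over $t\le T$ is at most $K(1+L)$. The left side is non-increasing in $t$. So (3.4) implies the lemma.

By Lemma 2.1, convexity of $H^2$ and Lemma 2.3(c),
$$|\varphi(m_{t,i}(x))-\varphi(x_i)|\le\frac{\sqrt{s_{t,i}(x)}}{2\kappa},\qquad\text{where }\kappa=\frac{c_2}{\sqrt{\Lambda L}}\tag{3.5}$$
and $c_2=c_2(M)\le1$. We take $c_1\le c_2^2/16$, so that $\sqrt\varepsilon\le\kappa/4$.

Fix $j$, and fix the coordinates $x_i$, $i\ne j$, with maximum at most $1-y_j$. Parametrize the segment on which $j$ is best by $u=\varphi(x_j)\in[u_0,\pi/2]$, where $u_0=\varphi(\max_{i\ne j}x_i)$. Its length $G=\pi/2-u_0$ is at least $\sqrt{y_j}$. Let $g(u)=\sqrt{s_{t,j}(x)}$. This function has three properties.

1. It is $\sqrt L$-Lipschitz, by Lemma 2.3(d).
2. We have $g(\pi/2)\le\kappa G/4$, by Lemma 3.5.
3. If $g(u)\le\kappa(u-u_0)$, then $s_{t,a_t(x)}(x)\ge g(u)^2$.

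To check the third, suppose $a_t(x)=i\neq j$. Then $m_{t,i}\ge m_{t,j}$, and (3.5) gives $2\kappa(u-u_0)\le g(u)+\sqrt{s_{t,i}(x)}$.

Let $u^*=u_0+z$ be the largest point with $g(u^*)=\kappa z$. It exists because $g(u_0)>0$ and property 2 holds. Property 3 applies on all of $[u^*,\pi/2]$.

Put $\omega=\kappa/\sqrt L\le1$. We claim that $G-z\ge\omega z/2$. This is clear if $z\le G/2$. Otherwise it follows from $\kappa z=g(u^*)\le\kappa G/4+\sqrt L(G-z)$.

Compare $[u_0,u^*]$ with the interval $I=[u^*,u^*+\omega z/4]$. By property 1, $g\le2\sqrt Lz$ on the former and $g\ge3\kappa z/4$ on $I$. The prior density of $u$ is
$$\rho(u)\propto\sin^{2\alpha_j-1}u\,\cos^{2\beta_j-1}u.$$
For $u\in[u_0,u^*]$ and $u'\in I$ we have $\sin u\le\sin u'$, and
$$\cos u\le G\le(1+2/\omega)(G-z),\qquad \cos u'\ge(G-z)/\pi.$$
So $\rho(u)\lesssim\rho(u')$. It follows that $\int_{u_0}^{u^*}g^2\rho\lesssim\int_Ig^2\rho$, and therefore
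$$\int_{u_0}^{\pi/2}g^2\rho\ \lesssim\ \int_{u^*}^{\pi/2}g^2\rho\ \le\ \int_{u_0}^{\pi/2}s_{t,a_t(x)}(x)\,\rho.$$
Integrating over the other coordinates and summing over $j$ gives (3.4). ∎

*Proof of Theorem 3.1.* Let $\ell_t=\mu_{A^*}-\mu_{J_t}$. Since $J_T$ has the highest score,
$$\ell_T\le(\mu_{A^*}-\theta_{T,A^*})+(\theta_{T,J_T}-\mu_{J_T}).$$
Exchanging $\mu$ with $\theta_T$ swaps these two terms. So Lemmas 2.3(c) and 3.6 give $\mathbb E[\ell_T^2;\ \mu,\theta_T\notin\mathcal C]\lesssim1/T$.

If $0<\ell_t\le b$, then two means differ by at most $b$, which has probability at most $Cb$. Taking $b=T^{-1/3}$ and using (3.3),
$$\mathbb E\ell_T\le Cb^2+b^{-1}\mathbb E[\ell_T^2;\ \mu,\theta_T\notin\mathcal C]+2\Pi(\mathcal C)\le C\,T^{-1/2-1/(30M)}.\tag{3.6}$$

(a) Under her own prior, agent $T$ does at least as well as she would by choosing $J_T$. Hence
$$\mathbb E_{\mathcal P}[\mu_{A^*}-\mu_{A_T}]\le\Lambda\,\mathbb E[w_T(\mu)(\mu_{A^*}-\mu_{A_T})]\le\Lambda\,\mathbb E[w_T(\mu)\ell_T]\le\Lambda^2\,\mathbb E\ell_T.$$
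For $T\ge T_0$ this is at most $T^{-1/2-1/(60M)}\le\frac12T^{-1/2}$. Summing over rounds gives the regret bound.

(b) Let $w$ be the function associated with $\mathcal P$. For $i\neq k$,
$$\mathbb E[w(\mu)(\mu_i-\mu_k)\mathbf 1\{J_t=i\}]\ge\mathbb E[(\mu_i-\mu_k)\mathbf 1\{A^*=i\}]-\Lambda\Pr[J_t\ne A^*].$$
The first term on the right is at least a positive constant depending on $K$ and $M$. Also
$$\Pr[J_t\ne A^*]\le\inf_{b>0}\,(Cb+\mathbb E\ell_t/b)\le C\sqrt{\mathbb E\ell_t}.$$
By the monotonicity lemma, $\mathbb E\ell_t\le\mathbb E\ell_{T_0}$ for $t\ge T_0$. So (3.6) at $T=T_0$ makes the difference positive. ∎

## 4 Lower Bounds and Other Disclosure Rules

### 4.1 Lower bound

**Proposition 4.1.** *Let $\Pi$ be uniform. There is a common, independent, $\Lambda$-bounded prior under which no messaging policy gets arm $K$ played in a round $t<\sqrt\Lambda-1$.*

*Proof.* Let $w=\Lambda$ when $\mu_K\le\Lambda^{-1/2}$, and $w=1$ otherwise. Until arm $K$ is played, its posterior mean equals its prior mean, which is at most $\Lambda^{-1/2}$. The posterior mean of arm 1 is at least $1/(t+1)$ after every history. Induct on $t$. ∎

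Thompson Sampling is not BIC in these rounds, and each of them contributes at least $1/(K^2+K)$ to Bayesian regret under $\mathcal P=\Pi$. So both parts of Theorem 3.1 need $T_0$ to be at least a power of $\Lambda$. We do not claim this for regret measured only under the agents' own prior.

### 4.2 Showing less or showing more

**Proposition 4.2.** *Let $K=2$. In (a) and (c), suppose the agents' prior is $\Pi$ and $\mathbb E\mu_1>\mathbb E\mu_2$.*

*(a) Suppose agents see only $J_t$, and break ties in its favor. If $\mathbb E[\mu_1\mid\mu_1<\mu_2]>\mathbb E\mu_2$, then arm 2 is never played. If the reverse strict inequality holds, all recommendations are followed from some fixed round on.*

*(b) Suppose agents see only $F(\theta_t)$, for a fixed map $F$ with finitely many values. Then for some $\Lambda$ there is a common, independent, $\Lambda$-bounded prior under which arm 2 is never played.*

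*(c) Suppose agents see $\theta_t$ and whether arm 2 has been played. Then it is never played with probability at least $\mathbb E\mu_1-\mathbb E\mu_2$, and Bayesian regret is linear.*

*Proof.* (a) By the monotonicity lemma, a recommendation of arm 1 is always followed, and $I_t=\mathbb E[(\mu_2-\mu_1)\mathbf 1\{J_t=2\}]$ is non-decreasing. While $I_t<0$, only arm 1 is played. For the process that plays only arm 1,
$$I_t=\mathbb E\big[(\mathbb E\mu_2-\mathbb E[\mu_1\mid\mathcal F_t])\mathbf 1\{A^*=2\}\big]\ \uparrow\ \Pr[A^*=2]\,\big(\mathbb E\mu_2-\mathbb E[\mu_1\mid\mu_1<\mu_2]\big).$$
If this limit is negative, $I_t$ stays negative. If it is positive, $I_t$ becomes non-negative at some round and remains so.

(b) Keep the marginal of $\mu_1$ as in $\Pi$. While arm 2 is unplayed, $\theta_t$ has law $\Pi$ and is independent of $\mu_2$. Let $p$ be the least positive probability of a value of $F$ under $\Pi$. Given any message, $\mu_1$ has density at most $2M/p$, and hence mean at least $p/(4M)$. Reweight the marginal of $\mu_2$ by a bounded factor so that its mean is smaller than this.

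(c) We use the martingale argument for the greedy algorithm in [14, Chapter 11]. Let $\tau$ be the first round in which arm 2 is played. The event $\{\tau=t\}$ is determined by agent $t$'s message, so $\mathbb E[(\mu_1-\mu_2)\mathbf 1\{\tau=t\}]\le0$. Summing over $t$ gives
$$\Pr[\tau=\infty]\ge\mathbb E[(\mu_1-\mu_2)\mathbf 1\{\tau=\infty\}]\ge\mathbb E\mu_1-\mathbb E\mu_2.$$
Since $(\tau,\mu_1)$ is independent of $\mu_2$, arm 2 is strictly better with positive probability on this event. ∎

In the example of the introduction, $\mu_1$ given $\mu_1<\mu_2$ is $\mathrm{Beta}(3,2)$, whose mean $3/5$ exceeds $1/2$.

### 4.3 Gaps in the support

Lemma 3.5 needs prior mass along the way. Let $\mu_1=0.9$ with probability $0.9$ and $\mu_1=0$ otherwise, and let $\mu_2$ be uniform and independent. Both arms are explorable in the sense of [13]. Suppose the platform shows samples from the exact posterior.

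We claim that every agent who sees $\theta_{t,1}=0.9$ picks arm 1. The first agent picks it regardless of the scores. Suppose the claim holds before round $t$, and let $\mu_1=0.9$. With probability $0.9$ the first reward is $1$. Then $\mu_1$ is known, and arm 2 is unplayed before round $t$. By exchange, agent $t$ therefore values arm 1 at $0.81$ or more, and arm 2 at $0.9\cdot\frac12+0.1=0.55$ or less. This proves the claim, so regret is linear.

## 5 Extension: Frequentist Regret

**Theorem 5.1.** *Let $\delta\in(0,1/4)$, and suppose the scores are always shown. For every $T$ and every $\mu$ with $\max_i\mu_i\in[2\delta,1-2\delta]$,*
$$\mathbb E_\mu\sum_{t\le T}\big(\max_i\mu_i-\mu_{A_t}\big)\le C(K,M,\Lambda,\delta)\sqrt T.$$

The reason is that agents eventually choose a score within $O(t^{-1/2})$ of the highest, unless the highest is close to $0$ or $1$. In this section, constants may depend on $K,M,\Lambda,\delta$, and we do not bound them polynomially.

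Put $\Delta_i(x)=\max_kx_k-x_i$ and $e_{t,i}(x)=\mathbb E_x|\theta_{t,i}-x_i|$. Lemma 2.1 gives $|m_{t,i}-x_i|\le\Lambda e_{t,i}$. So if $a_t(x)=i$ and $x_j$ is a largest coordinate,
$$\Delta_i(x)\le\Lambda\big(e_{t,i}(x)+e_{t,j}(x)\big).\tag{5.1}$$

**Lemma 5.2.** *Let $b_r=2^{-r}\delta/16$. For a large enough integer $B$ and $t_r=4^rB$, the following hold for all $r\ge0$.*

*$(\mathrm H_r)$ If $t\ge t_r$, $u\in[\delta,1-\delta+4b_r]$, $x_j\ge u+b_r$ and $x_i\le u$ for all $i\ne j$, then $a_t(x)=j$.*

*$(\mathrm E_r)$ If $t\ge t_{r+1}$ and $\max_kx_k\in[\delta,1-\delta+3b_r]$, then $e_{t,i}(x)\le(\Delta_i(x)+b_r)/(8\Lambda)$ for all $i$.*

*Proof. Step 1: $(\mathrm H_0)$.* Fix $y\in(0,1/2]$ and an integer $N$, and let $x_i\le1-y$ for all $i\neq j$. For large $T$, Lemma 3.5 gives $y'\in[y/2,y]$ such that $a_t=j$ on $B_j(y')$ for $t\in[T/2,T]$. While $n_{t,j}<N$, each of these rounds pulls arm $j$ with probability at least
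$$Q=(\varepsilon y')^{M+N}\prod_{i\ne j}\min_{n\le T}\nu_{i,n}[0,1-y'].$$
By Markov's inequality and Lemma 2.2,
$$\Pr_x[n_{T,j}<N]\le\mathbb E_x\min\Big(1,\frac{2N}{TQ}\Big)\le T^{-3/4}\,\mathrm{polylog}\,T.$$
With Lemma 2.3(e), this shows that $e_{t,j}(x)\to0$ uniformly over such $x$.

Now let $x$ be as in $(\mathrm H_0)$, so that $x_i\le1-\delta/2$ for $i\ne j$. Put $y=\delta/(64M\Lambda)$. If $x_j\le1-y$, then all $e_{t,i}(x)$ tend to $0$ uniformly, and (5.1) applies. If $x_j>1-y$, then $m_{t,j}\ge1-2y$ for large $t$, while $m_{t,i}\le1-4y$ for $i\neq j$ by Lemmas 2.1 and 2.3(a). So $(\mathrm H_0)$ holds for large $B$.

*Step 2: $(\mathrm H_0),\dots,(\mathrm H_r)$ imply $(\mathrm E_r)$.* Let the true means be $x$, with maximum $v$. For a constant $A\ge2$, put
$$N_{i,s}=\frac{A^2}{(\Delta_i+b_s)^2}\quad(0\le s\le r),\qquad N_{i,-1}=0.$$
Let $\lambda_t$ be the largest $s\le r$ such that $n_{t,i}\ge N_{i,s}$ for all $i$. For $0\le s\le r$, let $G_s$ count the rounds $t\ge t_r$ with $\lambda_t=s-1$.

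In such a round, some arm $i$ has $n_{t,i}<N_{i,s}$. By $(\mathrm H_s)$ with $u=v+b_s$, it is pulled with conditional probability at least
$$Q_{i,s}=\min_{N_{i,s-1}\le n<N_{i,s}}\nu_{i,n}[v+2b_s,1]\ \prod_{k\ne i}\ \inf_{n\ge N_{k,s-1}}\nu_{k,n}[0,v+b_s].$$
An empty minimum is read as $1$. Both thresholds lie in $[\delta,1-\delta/2]$. We claim that $\mathbb E_xQ_{i,s}^{-3/4}\le C_A$, where $C_A$ does not depend on $r$, $s$ or $B$.

- For the first factor, use Lemma 2.2(a) if $s=0$ or $\Delta_i+2b_s>\delta/2$, since $N_{i,s}$ is then bounded. Otherwise use part (b), noting that $N_{i,s}\le4N_{i,s-1}$ and $\Delta_i+2b_s\le2A/\sqrt{N_{i,s}}$.
- For the other factors, use part (c), since $\Delta_k+b_s\ge N_{k,s-1}^{-1/2}$ when $s\ge1$. When $s=0$, use (c) for $n\ge b_0^{-2}$ and (a) for smaller $n$.

Arm $i$ is pulled at most $N_{i,s}+1$ times while $n_{t,i}<N_{i,s}$. So $\mathbb E_x[G_s\mid\text{tapes}]\le\sum_i(N_{i,s}+1)/Q_{i,s}$, and Jensen's inequality gives $\mathbb E_xG_s^{3/4}\le C_A4^{3s/4}$.

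If $t\ge t_{r+1}$ and $\lambda_t<s$, then $G_0+\dots+G_s\ge t_r$. Therefore
$$\Pr_x[\lambda_t<s]\le C_A\,(4^{s-r}/B)^{3/4}.$$
Split $e_{t,i}(x)$ according to $\lambda_t$. By Lemma 2.3(e), the event $\lambda_t=r$ contributes at most $C(\Delta_i+b_r)/A$. By the same lemma and Hölder's inequality, the event $\lambda_t=s-1$ contributes at most
$$C_A(\Delta_i+b_s)\Pr_x[\lambda_t<s]^{3/4}\le C_A(\Delta_i+b_r)\,B^{-9/16}\,2^{-(r-s)/8}.$$
For $s=0$ we simply bounded the error by $1$. Choosing $A$ large and then $B$ large gives $(\mathrm E_r)$.

*Step 3: $(\mathrm H_r)$ and $(\mathrm E_r)$ imply $(\mathrm H_{r+1})$.* For $x$ and $t$ as in $(\mathrm E_r)$, inequality (5.1) yields
$$\Delta_{a_t(x)}(x)\le\tfrac27b_r<b_{r+1}.\tag{5.2}$$
Let $x,u$ be as in $(\mathrm H_{r+1})$. If $x_j\ge u+b_r$, use $(\mathrm H_r)$. Otherwise $x_j\in[\delta,1-\delta+3b_r]$, and (5.2) excludes every arm but $j$. ∎

*Proof of Theorem 5.1.* Let $j$ be a best arm, and discard the first $t_1$ rounds. By $(\mathrm E_r)$ and (5.2), $e_{t,j}(\mu)\le C/\sqrt t$, and the chosen score is within $C/\sqrt t$ of the highest whenever the highest lies in $[\delta,1-\delta]$.

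For $\gamma\in(0,1]$, consider the rounds with $A_t=i$ and $\theta_{t,i}\ge\mu_i+\gamma$. Given the tapes, their expected number is at most
$$Z_i(\gamma)=N+1+T\gamma^{-4}\sup_{n\ge N}d_{i,n}^4,\qquad N=(T/\gamma^4)^{1/3}.$$
By Lemma 2.3(e), $\mathbb E_\mu Z_i(\gamma)\le CT^{1/3}\gamma^{-4/3}$. We distinguish three kinds of rounds.

*All scores are below $\delta$.* This has probability at most $e_{t,j}(\mu)/\delta$, which sums to $O(\sqrt T)$.

*Some score $\theta_{t,k}$ exceeds $1-\delta$.* By $(\mathrm H_0)$, arm $k$ is then pulled if the other scores are at most $1-3\delta/2$. This has conditional probability at least $Q_k=\prod_{i\ne k}\inf_n\nu_{i,n}[0,1-3\delta/2]$, and $\mathbb E_\mu Q_k^{-3/4}\le C$ by Lemma 2.2(a,c). Since $Q_k$ is independent of $Z_k(\delta)$, the expected number of these rounds is at most
$$\mathbb E_\mu\min\big(T,\ Z_k(\delta)/Q_k\big)\le T^{1/4}\,\mathbb E_\mu Z_k(\delta)^{3/4}\ \mathbb E_\mu Q_k^{-3/4}\le C\sqrt T.$$

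*The highest score lies in $[\delta,1-\delta]$.* If $A_t=i$, then
$$\Delta_i\le|\theta_{t,j}-\mu_j|+C/\sqrt t+(\theta_{t,i}-\mu_i).$$
If the last term is below $\Delta_i/2$, then $\Delta_i$ is at most twice the sum of the other two, and these rounds cost $O(\sqrt T)$ in total. The remaining pulls of $i$ cost at most $\Delta_i\min(T,\mathbb E_\mu Z_i(\Delta_i/2))\le C\sqrt T$. ∎

## A Tools from Probability

We drop the arm index. Let $z$ be the mean of the tape and $S_n$ the sum of its first $n$ entries. Write $\mathrm{kl}$ for Bernoulli relative entropy. We use the maximal Chernoff bound
$$\Pr[\exists n\ge m:\ S_n/n\ge v]\le e^{-m\,\mathrm{kl}(v,z)}\qquad(v\ge z)\tag{A.1}$$
and its mirror image.

### A.1 Posterior tails: proof of Lemma 2.2

Let $p_n$ be the probability that an independent $\mathrm{Bin}(n,u)$ variable is at least $S_n$. The Beta–binomial identity gives
$$q_n=\Pr[\mathrm{Bin}(n+\alpha+\beta-1,u)\ge S_n+\alpha\mid S_n]\ge u^\alpha p_n\ge u^{\alpha+n}.$$
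This proves (a).

Zubkov and Serov [15] show that for $1\le k<n$ and $p\in(0,1)$,
$$\Pr[\mathrm{Bin}(n,p)\le k]\ge\Phi\Big(\mathrm{sgn}(k/n-p)\sqrt{2n\,\mathrm{kl}(k/n,p)}\Big),$$
where $\Phi$ is the standard normal distribution function. Put $W_n=n\,\mathrm{kl}(S_n/n,u)\mathbf 1\{S_n>nu\}$. Applying their bound with $p=1-u$ gives $p_n\ge\Phi(-\sqrt{2W_n})$, and this is immediate when $S_n\in\{0,n\}$. By the Gaussian tail estimate,
$$p_n^{-7/8}\le Ce^{0.9W_n}.$$

We split the range of $n$ into geometric blocks, as in [3]. Suppose $z\le u$. For $v\ge u$,
$$\mathrm{kl}(v,z)\ge\mathrm{kl}(v,u)+\mathrm{kl}(u,z)\ge\mathrm{kl}(v,u)+2(u-z)^2.$$
So for $a>0$, (A.1) gives
$$\Pr\Big[\max_{m\le n\le1.1m}W_n\ge a\Big]\le e^{-a/1.1-2m(u-z)^2}.$$
As $0.9<1/1.1$, integration yields
$$\mathbb E\max_{m\le n\le1.1m}\big(e^{0.9W_n}-1\big)\le Ce^{-2m(u-z)^2}.\tag{A.2}$$
Summing (A.2) over $m=1.1^lN$, $l\ge0$, proves (c).

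For (b), we may assume $z=u+h$, since $p_n$ decreases with $S_n$. Let $V=\max_{N'\le n\le N}1/p_n$. For a tape of mean $u$, (A.2) gives $\mathbb E_uV^{7/8}\le C(1+\log(N/N'))$.

Let $\Gamma$ be the likelihood ratio of mean $u+h$ against mean $u$ on the first $\lfloor N\rfloor$ entries. Since $(1+a)^7\le1+7a+128a^2$ for $|a|\le1$,
$$\mathbb E_u\Gamma^7\le\exp\Big(\frac{128Nh^2}{u(1-u)}\Big).$$
Hölder's inequality gives $\mathbb E_{u+h}V^{3/4}\le(\mathbb E_uV^{7/8})^{6/7}(\mathbb E_u\Gamma^7)^{1/7}$, which proves (b). ∎

### A.2 Scores: proof of Lemma 2.3

Here $z=x_i$. With $F_n=n-S_n$, the posterior mean of $1-\theta$ is $(F_n+\beta)/(n+\alpha+\beta)$.

(a) Let $y=1-z>0$, and let $\tau_k$ be the position of the $k$-th zero on the tape. Then $\tau_k/k$ is a reverse martingale with mean $1/y$. So with probability at least $1/2$, we have $\tau_k\le2k/y$ for all $k$. On this event $n<\tau_{F_n+1}\le2(F_n+1)/y$, and the posterior mean of $1-\theta$ is at least $y/(4M)$ for every $n$.

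(b) Take $Y=\sum_{m=1}^{T-1}\mathbf 1\{\text{entry }m\text{ is }0\}/(m+1)$. Then $F_n/(n+1)\le Y$ for $n<T$, and $\mathbb EY\le(1-z)L$.

(c) Let $n\ge1$, and let $\bar\theta_n$ be the posterior mean. Bounding $H^2$ by the $\chi^2$-divergence gives
$$\int H^2(\theta,\bar\theta_n)\,d\nu_n\le\frac{\mathrm{Var}(\nu_n)}{\bar\theta_n(1-\bar\theta_n)}\le\frac1n.$$
Also $H^2(\bar\theta_n,S_n/n)\le2|\bar\theta_n-S_n/n|\le2M/n$. By Chernoff's bound, outside an event of probability $2/T$ we have $H^2(S_n/n,z)\le\mathrm{kl}(S_n/n,z)\le2L/n$ for all $1\le n<T$.

Outside that event, the triangle inequality gives $\int H^2(\theta,z)\,d\nu_n\le CL/(n+1)$ for all $n<T$. The event itself contributes at most $4/T\le4s_{t,i}(x)$.

(d) Write
$$s_{t,i}(x)=\sum_{n\ge0}\frac{\Pr_x[n_{t,i}\le n]}{(n+1)(n+2)}.$$
The event $\{n_{t,i}\le n\}$ depends on tape $i$ only through its first $n$ entries. Squared Hellinger distance is subadditive over products, so $\sqrt{\Pr_x[n_{t,i}\le n]}$ is $\sqrt n$-Lipschitz in $\varphi(x_i)$. It equals $1$ for $n\ge T-1$. By the triangle inequality in $\ell^2$, the squared Lipschitz constant of $\sqrt{s_{t,i}}$ is at most $\sum_{n\le T-2}\frac n{(n+1)(n+2)}\le L$.

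(e) The fourth central moment of $\nu_n$ is $O(n^{-2})$, so $d_n\le|S_n/n-z|+C/\sqrt n$. By (A.1) and Pinsker's inequality, $\Pr[\sup_{n\ge N}|S_n/n-z|>a]\le2e^{-2Na^2}$. Integrating this tail proves the claim. ∎
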